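# Regular Derivative-Free Reformulations of Monotone Complementarity Problems as Monotone Equations Need 2n − 1 Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for monotone equations are applied to variational inequalities and signal reconstruction by first rewriting these problems as equations. This paper determines how many unknowns such a rewriting needs in order to preserve monotonicity. We consider *regular* reformulations. In these, the equation and the conversions between solutions use a fixed finite number of adaptively placed operator evaluations, combined by locally Lipschitz, directionally differentiable maps, and the original residual is locally bounded by a multiple of the new one. For Lipschitz monotone complementarity problems in $n$ variables, the least number of unknowns of a regular reformulation that is monotone on a convex set with non-empty interior is exactly $2n-1$. The lower bound holds for any number of evaluations and even if the Lipschitz constant is known. It also holds for convex gradients whose Lipschitz constant is unknown. For monotone equations with $n\ge2$, no regular reformulation of any size is always a nonexpansive fixed-point problem. Finally, the equation commonly used for $\ell_1$ reconstruction is not monotone in general, and a recent three-term conjugate descent method can cycle on it with its published parameters.

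**Keywords:** constrained nonlinear monotone equations; derivative-free method; complementarity problems; minimal lifting; signal reconstruction problems

**MSC:** 47H05; 65K15; 90C33

## 1. Introduction

Consider the problem of finding $x\in\mathbb R^n$ such that

$$0\in F(x)+\partial g(x), \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous, and $g$ is a known closed proper convex function. Problem (1) is a variational inequality when $g$ is the indicator function of a convex set, and a complementarity problem when that set is $\mathbb R^n_+$. The choice $g=\omega\|\cdot\|_1$ covers sparse signal reconstruction. We ask when (1) can be replaced by a constrained equation

$$P(w)=0,\qquad w\in G\subseteq\mathbb R^N, \tag{2}$$

in which $P$ is monotone and is computed from finitely many values of $F$.

The question determines the scope of a large family of algorithms. Solodov and Svaiter [1] introduced a hyperplane projection method for monotone equations, and many derivative-free variants followed; see [2,3] and their references. Yusuf et al. [2] proposed the three-term conjugate descent (TTCD) method. They motivate it in part by the conversion of monotone variational inequalities into monotone equations. Following Xiao et al. [4], they also apply it to an equation for $\ell_1$ reconstruction that is stated to be monotone.

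The known conversions need either extra structure or extra unknowns. Zhao and Li [5] proved that the natural and normal maps are monotone when $F$ is cocoercive and the step is matched to its modulus. He [6] introduced a modified residual that is monotone when $F$ is affine. The augmented Lagrangian of Rockafellar [7], in the proximal form of Dhingra et al. [8], gives a monotone equation for every monotone $F$, but with $2n$ unknowns.

On the negative side, Ryu [9], Malitsky and Tam [10] and Morin et al. [11] determined the least number of variables in various splitting schemes. Those schemes evaluate each operator once and combine the results linearly. Gorbunov et al. [12] showed that the extragradient operator need not be cocoercive. These results leave open whether more evaluations, or nonlinear operations, could remove the extra unknowns.

This paper shows that they cannot, within the class of regular reformulations defined in Section 2. For complementarity problems, $2n-1$ unknowns are necessary and sufficient. For a polyhedron with non-empty interior whose constraints have rank $m<n$, the exact number is $n+m$. The same analysis extends the negative result of [12] to every regular explicit scheme. Two devices in the proof are borrowed. Treating the evaluation points as independent comes from the theory of B-stability [13], and changing a Jacobian on a logarithmic scale goes back at least to John [14].

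Section 2 defines regular reformulations and derives two of them. Section 3 proves the lower bounds, and Section 4 applies them to standard problems. Section 5 treats signal reconstruction, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $t_+=\max\{t,0\}$, and

$$r_F(x)=x-\operatorname{prox}_g(x-F(x))$$

is the natural residual, whose zeros are the solutions of (1).

## 2. Reformulations and Their Derivation

A *formula* with $\nu$ evaluations takes an input $w$, computes

$$x_i=Q_i(w,p_1,\dots,p_{i-1}),\qquad p_i=F(x_i),\qquad i=1,\dots,\nu, \tag{3}$$

and returns $\Psi(w,p_1,\dots,p_\nu)$. We call $x_i$ the *evaluation points* and $p_i$ the *answers*. The defining maps $Q_i,\Psi$ may depend on $n$, on $g$ and on the class of operators considered, but not on $F$. The formula is *regular* if these maps are locally Lipschitz and directionally differentiable. This includes every composition of $C^1$ maps, maxima, minima, norms and polyhedral projections. The number $\nu$ may be arbitrarily large.

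A *regular reformulation* of (1) on a class $\mathcal F$ consists of a set $G\subseteq\mathbb R^N$ and three regular formulas

$$P_F:\mathbb R^N\to\mathbb R^N,\qquad E_F:\mathbb R^n\to\mathbb R^N,\qquad X_F:\mathbb R^N\to\mathbb R^n$$

that satisfy Conditions 1 and 2. It is *monotone* if Condition 3 also holds.

**Condition 1.** If $F\in\mathcal F$ and $x$ solves (1), then $E_F(x)\in G$ and $P_F(E_F(x))=0$.

**Condition 2.** For every $R>0$ there is $K$ such that $\|r_F(X_F(w))\|\le K\|P_F(w)\|$ whenever $F\in\mathcal F$, $w\in G$, and $\|w\|$, $\|F(0)\|$ and the Lipschitz constant of $F$ are at most $R$.

**Condition 3.** There is a convex set $\Omega\supseteq G$ with non-empty interior on which $P_F$ is monotone for every $F\in\mathcal F$.

**Remark 1.** Condition 2 says that the stopping test $\|P_F(w)\|\le\varepsilon$ certifies a residual of order $\varepsilon$ for (1). The natural map, the normal map and the Fischer–Burmeister equation of a complementarity problem all give regular reformulations; see [15]. The difficulty lies in Condition 3.

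If $a\in\partial g(x')$, then $x'=\operatorname{prox}_g(x'+a)$. Since the proximal map is nonexpansive,

$$\|r_F(x)\|\le2\|x-x'\|+\|F(x)+a\|. \tag{4}$$

The first construction is the known augmented Lagrangian one [7,8].

**Proposition 1.** *Let $g(x)=g_0(Ux)$, where $U\in\mathbb R^{m\times n}$, $UU^T=I$ and $\operatorname{prox}_{g_0}$ is directionally differentiable. Then*

$$P_F(x,y)=\big(F(x)+U^T(Ux+y-z),\ z-Ux\big),\qquad z=\operatorname{prox}_{g_0}(Ux+y), \tag{5}$$

*gives a regular monotone reformulation on the class of all Lipschitz monotone maps, with $G=\Omega=\mathbb R^{n+m}$.*

**Proof.** Put $d=Ux-z$ and $a=y+d\in\partial g_0(z)$. Writing $\Delta$ for differences between two points, we have

$$\Delta P^T\Delta w=\Delta F^T\Delta x+\Delta a^T\Delta z+\|\Delta d\|^2\ge0 .$$

Condition 1 holds with $E_F(x)=(x,-UF(x))$. Condition 2 holds with $X_F(x,y)=x$, by (4) applied to $x'=x-U^Td$ and $U^Ta\in\partial g(x')$. □

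For complementarity problems, one more evaluation saves one unknown. Let $x\in\mathbb R^n$, $y\in\mathbf 1^\perp$ and $t=\mathbf 1^Tx$, and let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$. Let $x'$ be the projection of $x-y$ onto $\{z\ge0:\mathbf 1^Tz=t_+\}$, and set

$$d=\Pi(x-x'),\quad a=y-d,\quad u=a-(\min_i a_i)\mathbf 1,\quad \sigma=\big(\min_iF_i(0)-t\big)_+ .$$

**Proposition 2.** *For the complementarity problem,*

$$P_F(x,y)=\big(F(x)-u-\sigma\mathbf 1,\ d\big),\qquad G=\Omega=\{(x,y):t\ge0\}, \tag{6}$$

*gives a regular monotone reformulation with $2n-1$ unknowns on the class of all Lipschitz monotone maps.*

**Proof.** The defining maps are continuous and piecewise affine. On $G$ we have $d=x-x'$, $u\ge0$ and $u^Tx'=0$. The last equality is trivial for $t=0$, and for $t>0$ it follows from the optimality conditions of the projection. Hence

$$\Delta P^T\Delta w=\Delta F^T\Delta x-\Delta\sigma\,\Delta t-\Delta u^T\Delta x'+\|\Delta d\|^2\ge0 .$$

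Take $E_F(x)=(x,\Pi F(x))$. At a solution $x$ this gives $x'=x$ and $u=F(x)-(\min_iF_i(x))\mathbf 1$. If $x=0$, then $P_F=0$ at once. If $x\ne0$, then $\min_iF_i(x)=0$. Moreover, $F(0)^Tx\le F(x)^Tx=0$, so $\sigma=0$ and again $P_F=0$.

Take $X_F(x,y)=x$, and let $f$ be the first component of (6). If $\sigma=0$, Condition 2 follows from (4). If $\sigma>0$ and $L$ is the Lipschitz constant of $F$, then $\|x'\|\le t$ gives

$$0\le(F(x')-F(0))^Tx'\le(\|f\|+L\|d\|)\,t-t^2 .$$

Thus $\|x\|\le\|f\|+(L+1)\|d\|$. Since $F(x)\ge f$ componentwise, $\|r_F(x)\|=\|\min\{x,F(x)\}\|\le\|x\|+\|f\|$, which proves Condition 2. □

## 3. Theoretical Results

The lower bounds use two further conditions.

**Condition 4.** $\mathcal F$ is the class of $C^\infty$ maps whose Jacobians lie in a compact subset, depending on the map, of a set $\mathcal J$, where either

- $\mathcal J=\{J:J+J^T\succ0,\ \|J\|<1\}$, and we write $\mathcal F=\mathcal M$; or
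- $\mathcal J=\{J:J=J^T\succ0\}$, and we write $\mathcal F=\mathcal C$.

**Condition 5.** The function $g$ is finite and affine on a convex set $S$ with non-empty interior, $\bar x\in S$ is not an extreme point of $S$, and $m=\dim\partial g(\bar x)$.

The members of $\mathcal M$ are strongly monotone and $1$-Lipschitz. The members of $\mathcal C$ are Lipschitz gradients of strongly convex functions, with no common Lipschitz constant. A lower bound for either class holds for every larger class.

**Remark 2.** In both cases, if $\pi^Ty>0$ and $\|\pi\|<\|y\|$, then $\pi=Jy$ for some $J\in\mathcal J$. For $\mathcal M$, take $\|\pi\|/\|y\|$ times the plane rotation that carries the direction of $y$ to that of $\pi$. For $\mathcal C$, take $\pi\pi^T/(\pi^Ty)+I-yy^T/\|y\|^2$.

Adding a linear function to $g$ and subtracting its gradient from $F$ changes neither (1) nor $r_F$. We may therefore assume that $g$ is constant on $S$, so that $0\in\partial g(z)$ for all $z\in S$. Choose a unit vector $\xi$ with $\bar x+t\xi\in S$ for small $|t|$. For such $t$,

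$$\partial g(\bar x+t\xi)=\partial g(\bar x)\subseteq\xi^\perp . \tag{7}$$

Let $\nu$ be the total number of evaluations in the formulas $E$, $P$ and $X$. Let $\mathcal V$ be the finite-dimensional space of vector fields $\nabla(\phi(x)e^{-\|x\|^2})$, where $\phi$ is a polynomial of degree at most $2\nu+1$. Its members have bounded symmetric Jacobians. By Hermite interpolation, they can take arbitrary values at any $\nu+1$ distinct points.

**Lemma 1.** *Assume Condition 4. Let $F,H_1,\dots,H_l\in\mathcal F$, and let $a_1,\dots,a_l$ be distinct points. There is $r>0$ such that, for each $0<s\le r$, some $F^s\in\mathcal F$ satisfies*

$$F^s(x)=F(a_c)+sH_c\big((x-a_c)/s\big)\qquad\text{for }\|x-a_c\|\le r,\quad c=1,\dots,l. \tag{8}$$

*The Jacobians of $F^s$ can be kept within any prescribed distance of the convex hull of those of $F,H_1,\dots,H_l$.*

**Proof.** Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$, put $\varrho=\|x-a_c\|$, $\chi=\psi(\delta\log(1/\varrho))$ and $r=e^{-2/\delta}$. Then $\chi=1$ for $\varrho\le r$, and the supports for different $c$ are disjoint. Also $\nabla\chi=O(\delta/\varrho)$ and $\nabla^2\chi=O(\delta/\varrho^2)$.

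Let $Z$ be the right side of (8) minus $F(x)$. For $\varrho\ge r\ge s$ we have $Z=O(\varrho)$, with a constant independent of $\delta$ and $s$. For $\mathcal M$, add $\chi Z$ to $F$. For $\mathcal C$, write $Z=\nabla\phi$ with $\phi(a_c)=0$, note that $\phi=O(\varrho^2)$ for $\varrho\ge r$, and add $\nabla(\chi\phi)$ to $F$.

In both cases the new Jacobian is $(1-\chi)DF+\chi DH_c+O(\delta)$, and it is symmetric in the second case. Since $\mathcal J$ is convex and relatively open, the claim follows for small $\delta$. □

We use Rademacher's theorem, and the fact that two Lipschitz maps have equal derivatives almost everywhere on the set where they agree [16]. Directional derivatives are written $\Lambda'(z;\zeta)$.

**Lemma 2.** *Let $z(\alpha)$ be locally Lipschitz on an open subset of a Euclidean space, and let $\Lambda$ be locally Lipschitz and directionally differentiable. For almost every $\alpha$, and for all $\zeta$ and $\dot\alpha$,*

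$$\Lambda'\big(z(\alpha);\zeta+Dz(\alpha)\dot\alpha\big)=\Lambda'\big(z(\alpha);\zeta\big)+\Lambda'\big(z(\alpha);Dz(\alpha)\dot\alpha\big).$$

**Proof.** Both sides are continuous in $\zeta$, so it suffices to treat each $\zeta$ in a countable dense set. The continuous functions $f_j(\alpha)=j[\Lambda(z(\alpha)+\zeta/j)-\Lambda(z(\alpha))]$ converge pointwise to $\Lambda'(z(\alpha);\zeta)$. By Egorov's theorem, the domain is, up to a null set, a countable union of measurable sets on which the convergence is uniform.

Let $\alpha$ belong to one of these sets, be a density point of it, and be a point of differentiability of $z$. The set contains points $\alpha_j=\alpha+\dot\alpha/j+o(1/j)$, and $f_j(\alpha_j)\to\Lambda'(z(\alpha);\zeta)$. Now let $j\to\infty$ in

$$j[\Lambda(z(\alpha_j)+\zeta/j)-\Lambda(z(\alpha))]=f_j(\alpha_j)+j[\Lambda(z(\alpha_j))-\Lambda(z(\alpha))].\qquad\square$$

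The next lemma magnifies a reformulation near a suitable solution. A vector $b$ used as a subscript denotes the constant map with value $b$.

**Lemma 3.** *Assume Conditions 1–5. There are a vector $\tau\ne0$ in $\mathbb R^N$, a closed convex cone $W\subseteq\mathbb R^N$ with non-empty interior, and a formula $T_H:\mathbb R^N\to\mathbb R^N$ with at most $\nu$ evaluations, whose defining maps $Q_i',\Psi'$ are globally Lipschitz and vanish at the origin, such that:*

*i. $T_H$ is monotone on $W$ for every $H\in\mathcal F$.*

*ii. $Q_i'(h+t\tau,\pi)=Q_i'(h,\pi)+t\xi$ and $\Psi'(h+t\tau,\pi)=\Psi'(h,\pi)$ for all $h,\pi,t$.*

*iii. Each affine $H$ determines a point $e_H$, continuous in the coefficients of $H$. If $H\in\mathcal F$ and $-H(0)\in\partial g(\bar x)$, then $e_H\in W$ and $T_H(e_H)=0$.*

*iv. If $T_b(0)=T_{-b}(0)=0$, then $b=0$.*

**Proof.** *Step 1: a base point.* For small $\alpha=(t,\vartheta)\in\mathbb R\times\mathcal V$, put

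$$x(\alpha)=\bar x+t\xi,\qquad F_\alpha(x)=\tfrac12(x-x(\alpha))+\vartheta(x)-\vartheta(x(\alpha)).$$

We require $\sup\|D\vartheta\|<1/4$. Then $F_\alpha\in\mathcal F$, and $x(\alpha)$ is the unique solution of (1).

With $F=F_\alpha$, run $E$ at $x(\alpha)$ to obtain $w(\alpha)$, and then run $P$ and $X$ at $w(\alpha)$. Let $z(\alpha)$ list $x(\alpha)$, $w(\alpha)$ and all the answers. These quantities and the evaluation points are locally Lipschitz in $\alpha$. Fix $\alpha$ at which:

- all of them are differentiable;
- any two coinciding points among $x(\alpha)$ and the evaluation points have equal derivatives;
- Lemma 2 holds for every defining map.

Write $F=F_\alpha$, $x^*=x(\alpha)$ and $w^*=w(\alpha)$. Condition 2 gives $X_F(w^*)=x^*$. Call an evaluation *near* if its point is $x^*$, and *far* otherwise.

*Step 2: a direction along which no answer changes.* In the direction $\dot\alpha=(1,\dot\vartheta)$, the $i$th answer has derivative

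$$\dot p_i=DF(x_i)\dot x_i-DF(x^*)\xi+\dot\vartheta(x_i)-\dot\vartheta(x^*).$$

For a near evaluation, $\dot x_i=\xi$, so $\dot p_i=0$. Let $v_i$ be the value of $\dot x_i$ given by the chain rule when the input of $E$ has derivative $\xi$ and all earlier answers have derivative zero. It does not depend on $\dot\vartheta$.

Choose $\dot\vartheta(x^*)=0$. At each far point, choose $\dot\vartheta(x_i)=DF(x^*)\xi-DF(x_i)v_i$, where $i$ is the first evaluation made there. Repeated evaluations at one point have equal derivatives, so induction gives $\dot p_i=0$ for all $i$.

Let $\tau$ be the derivative of $w(\alpha)$ in this direction. Let $Q_i',\Psi'$ be the directional derivatives of the defining maps of $P$ at the base point. They are globally Lipschitz and vanish at the origin. The direction $t\dot\alpha$ gives $Q_i'(t\tau,0)=t\xi$ for near evaluations. It also gives $\Psi'(t\tau,0)=0$, because $P_{F_\alpha}(w(\alpha))$ is identically zero. Lemma 2 now yields the identities in (ii) for $\Psi'$ and for the near evaluations.

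Define $T_H$ by these maps, keeping the near evaluations and replacing every far answer by zero. Define $e_H$ in the same way from the formula $E$, with input $0$.

*Step 3: properties (i) and (iii).* Let $H\in\mathcal F$ and $0<\kappa<1/2$. Apply Lemma 1 with the map $H$ at $x^*$ and the map $\kappa I$ at each far point. Induction over the evaluations shows that, whenever $h_s\to h$,

$$s^{-1}P_{F^s}(w^*+sh_s)\to T^\kappa_H(h),\qquad s^{-1}\big(E_{F^s}(x^*)-w^*\big)\to e_H^\kappa\qquad(s\downarrow0). \tag{9}$$

Here the superscript $\kappa$ means that a far evaluation at $y$ receives the answer $\kappa y$ instead of zero. As $\kappa\downarrow0$, these limits tend to $T_H(h)$ and $e_H$, locally uniformly in $h$.

Let $W$ be the closure of $\mathbb R_+(\Omega-w^*)$. Condition 3 and (9) give (i). If $-H(0)\in\partial g(\bar x)$, then $-F^s(x^*)=-sH(0)\in\partial g(x^*)$ by (7) and convexity. Thus $x^*$ solves (1) for $F^s$, and Condition 1 and (9) give (iii).

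*Step 4: property (iv).* Take $H(y)=b+\kappa y$. By Lemma 1, we may take $F^s$ to be $1$-Lipschitz, so one constant $K$ serves in Condition 2 for all $\kappa$ and all small $s$.

The point $x^s=X_{F^s}(w^*)$ equals $x^*+sy^\kappa+o(s)$, where $y^\kappa$ stays bounded as $\kappa\downarrow0$. Put $r^s=r_{F^s}(x^s)$. Then

$$\|r^s\|\le Ks\|T_H^\kappa(0)\|+o(s),\qquad r^s-F^s(x^s)\in\partial g(x^s-r^s).$$

For $z\in S$ we have $0\in\partial g(z)$, and hence $(r^s-F^s(x^s))^T(x^s-r^s-z)\ge0$. Divide by $s$, let $s\downarrow0$, and then let $\kappa\downarrow0$. This gives

$$b^T(z-x^*)\ge-K\|T_b(0)\|\,\|z-x^*\|\qquad(z\in S).$$

Since $S$ has interior points, (iv) follows. In particular, $P$ has at least one near evaluation, so (ii) forces $\tau\ne0$. □

Fix $b\in\xi^\perp$. For small $\varepsilon>0$, the matrix

$$M_\varepsilon=\varepsilon^{5/4}\xi\xi^T+\varepsilon(b\xi^T+\xi b^T)+\varepsilon^{1/2}(I-\xi\xi^T)$$

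has its eigenvalues in $[\varepsilon^{5/4}/2,\,2\varepsilon^{1/2}]$. Therefore

$$H(y)=M_\varepsilon y+p+\vartheta(y)$$

belongs to $\mathcal F$ for all $p\in\mathbb R^n$ and all $\vartheta\in\mathcal V$ with $\sup\|D\vartheta\|<\varepsilon^2$. We regard $T_H(w)$ as a locally Lipschitz function of $(w,p,\vartheta)$, and write $dT[h,\eta]$ for its derivative in the direction $(h,\eta,0)$. Constants below depend only on $b$ and on the formula $T$.

**Lemma 4.** *Assume Conditions 1–5. For almost every such $(w,p,\vartheta)$ with $w\in\operatorname{int}W$, and for all $h\in\mathbb R^N$ and $\eta\in\xi^\perp$,*

$$\big|\varepsilon^{-1}\tau^TdT[h,\eta]-h^TdT[0,b]\big|\le K\varepsilon^{1/4}(\|h\|+\|\eta\|). \tag{10}$$

**Proof.** *Step 1: linearization.* Work at a parameter where the output and all evaluation points are differentiable, and where coinciding points have equal derivatives. Let $a_1,\dots,a_l$ be the distinct evaluation points in order of first appearance. For a direction $(h,\dot p,\dot\vartheta)$, let $y_c$, $\pi_c$ and $\dot T$ be the derivatives of $a_c$, of its answer and of the output. Then

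$$\pi_c=DH(a_c)y_c+\dot p+\dot\vartheta(a_c). \tag{11}$$

The Lipschitz property gives

$$\|y_c\|\le K\Big(\|h\|+\sum_{d<c}\|\pi_d\|\Big),\qquad \|\dot T\|\le K\Big(\|h\|+\sum_c\|\pi_c\|\Big).$$

The values $\dot\vartheta(a_c)$ are arbitrary, and the system (11) is triangular. Hence every tuple $(h,\pi_1,\dots,\pi_l)$ arises from some direction. It follows that there are matrices of norm at most $K$ with

$$y_c=C_ch+\sum_{d<c}D_{cd}\pi_d,\qquad \dot T=Ah+\sum_cB_c\pi_c . \tag{12}$$

Lemma 3(ii) gives $C_c\tau=\xi$ and $A\tau=0$.

*Step 2: independent Jacobians.* Let $J_1,\dots,J_l\in\mathcal J$. Lemma 1 gives $\tilde H\in\mathcal F$ with $\tilde H(y)=H(a_c)+J_c(y-a_c)$ near each $a_c$. Given $h$, define $y_c$ and $\pi_c=J_cy_c$ recursively by (12), and choose a direction that realizes them.

Compare the computation along this direction with the computation of $T_{\tilde H}(w+sh)$. By induction, their evaluation points and answers differ by $o(s)$. Thus

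$$T_{\tilde H}(w+sh)=T_{\tilde H}(w)+s\dot T+o(s). \tag{13}$$

Monotonicity gives $h^T\dot T\ge0$. By Remark 2,

$$h^T\Big(Ah+\sum_cB_c\pi_c\Big)\ge0 \tag{14}$$

whenever $\pi_c^Ty_c>0$ and $\|\pi_c\|<\|y_c\|$ for all $c$.

The first requirement can be weakened to $\pi_c^Ty_c\ge0$. Indeed, replacing each $\pi_c$ by $\pi_c+\kappa^{l+1-c}y_c$ changes $y_c$ by $O(\kappa^{l+2-c})$, and so restores strict inequality for small $\kappa>0$. The second requirement holds automatically when $h$ is close to $\tau$ and all $\pi_c$ are small, because each $y_c$ is then close to $\xi$.

*Step 3: four consequences of (14).* Let $k\in\mathbb R^N$ and $\eta,\eta'\in\xi^\perp$. Every $\pi_c$ that is not specified is zero.

(a) Take $h=\tau+sk$. Then $s\,\tau^TAk+O(s^2)\ge0$ for both signs of $s$. Hence $\tau^TA=0$.

(b) Take $h=\tau$ and one small $\pi_c$. Then $y_c=\xi$, so $\pi_c^T\xi\ge0$ implies $\tau^TB_c\pi_c\ge0$. Hence $B_c^T\tau=\lambda_c\xi$ with $0\le\lambda_c\le K$.

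(c) Take $h=\tau$, $\pi_d=s\eta'$ and $\pi_c=s\eta+a\xi$, where $d<c$ and $a$ is chosen so that $\pi_c^Ty_c=0$. Then $a=-s^2\eta^TD_{cd}\eta'+O(s^3)$, and (14) reads $\lambda_ca\ge0$. Changing the sign of $\eta$ shows that $\lambda_c\,\eta^TD_{cd}\eta'=0$.

(d) Take $h=\tau+sk$ and $\pi_c=\eta+a\xi$, where $\eta$ is small and $a$ is chosen so that $\pi_c^Ty_c=0$. Then $a=-s\,\eta^TC_ck+O(s^2)$, and (14) reads

$$s\big(k^TB_c\eta-\lambda_c\eta^TC_ck\big)+O(s^2)\ge0 .$$

Hence $k^TB_c\eta=\lambda_c\eta^TC_ck$.

*Step 4: the estimate.* Consider the direction $(h,\eta,0)$ with $\|h\|+\|\eta\|\le1$. By (11) and (12),

$$y_c=O(1),\qquad \pi_c=\eta+O(\varepsilon^{1/2}),\qquad \xi^T\pi_c=\varepsilon b^Ty_c+O(\varepsilon^{5/4}).$$

Using (a) and (b), and then (c) and (d), we obtain

$$\varepsilon^{-1}\tau^TdT[h,\eta]=\sum_c\lambda_cb^Ty_c+O(\varepsilon^{1/4})=\sum_ch^TB_cb+O(\varepsilon^{1/4}).$$

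Similarly, (11) and (12) give

$$dT[0,b]=\sum_cB_cb+O(\varepsilon^{1/2}). \tag{15}$$

Together these prove (10). □

**Lemma 5.** *Assume Conditions 1–5. The map $\beta(b)=T_b(0)$ is linear and injective on $\xi^\perp$, and its range is orthogonal to $\tau$. For every $u\in-\partial g(\bar x)$,*

$$e_u\perp\beta(\xi^\perp),\qquad T_0(e_u)=-\beta(u). \tag{16}$$

**Proof.** Fix $b\in\xi^\perp$. Let $T^\varepsilon(w,p)$ be $T_H(w)$ for $H(y)=M_\varepsilon y+p$, and put $Y_\varepsilon=\varepsilon^{-1}\tau^TT^\varepsilon$. Then $Y_\varepsilon(0,0)=0$, and $T^\varepsilon(w,p)\to T_p(w)$ locally uniformly as $\varepsilon\downarrow0$.

Integrate (10) with $h=0$ over a segment, and with $\eta=0$ over a parallelogram. By Fubini's theorem, this is allowed for almost every translate. The resulting inequalities extend by continuity to all $w,w+h\in W$, all $p$, and $\vartheta=0$:

$$|Y_\varepsilon(w,p+\eta)-Y_\varepsilon(w,p)|\le K\varepsilon^{1/4}\|\eta\|\qquad(\eta\in\xi^\perp), \tag{17}$$

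$$\begin{aligned}&\int_0^1\big[Y_\varepsilon(w+h,p+tb)-Y_\varepsilon(w,p+tb)\big]dt\\&\quad=\int_0^1h^T\big[T^\varepsilon(w+sh,p+b)-T^\varepsilon(w+sh,p)\big]ds+O(\varepsilon^{1/4}\|h\|).\end{aligned} \tag{18}$$

Let $p\in\xi^\perp$. By (17), the left side of (18) is $Y_\varepsilon(w+h,0)-Y_\varepsilon(w,0)+o(1)$. Taking $w=0$ shows that $Y_\varepsilon(\cdot,0)$ converges locally uniformly on $W$ to a function $Y$ with $Y(0)=0$. Passing to the limit in (18) then gives

$$\nabla Y(w)=T_{p+b}(w)-T_p(w)\qquad(w\in\operatorname{int}W,\ p\in\xi^\perp).$$

Consequently $T_{jb}=T_0+j\nabla Y$ on $\operatorname{int}W$ for every positive integer $j$. The maps $T_{jb}$ have a common Lipschitz constant, so $\nabla Y$ is constant. By continuity,

$$T_{p+b}(w)=T_p(w)+\beta(b),\qquad Y(w)=\beta(b)^Tw\qquad(w\in W). \tag{19}$$

Thus $\beta$ is additive and continuous, hence linear. It is injective by Lemma 3(iv). By (17), $\tau^T\beta(b)=\lim\varepsilon Y_\varepsilon(0,b)=0$.

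Finally, let $u\in-\partial g(\bar x)$ and $H(y)=M_\varepsilon y+u$. By (7), $u\in\xi^\perp$. Lemma 3(iii) gives $e_H\in W$, $T^\varepsilon(e_H,u)=0$ and $e_H\to e_u$. Hence $T_u(e_u)=0$, and (17) gives $Y(e_u)=0$. Since $b$ was arbitrary, (19) yields (16). □

**Theorem 1.** *Under Conditions 4 and 5, every regular monotone reformulation of (1) has*

$$N\ge n+m,$$

*whatever number of evaluations it uses.*

**Proof.** By Lemma 5, the subspace $\beta(\xi^\perp)+\mathbb R\tau$ has dimension $n$. Let $\Sigma$ be its orthogonal complement, of dimension $N-n$.

By (16), each $e_u$ differs from a point of $\Sigma$ by a multiple of $\tau$. By Lemma 3(ii), $T_0$ is invariant under such translations. Therefore $T_0(\Sigma)$ contains $\beta(\partial g(\bar x))$, which is a convex set of dimension $m$. A Lipschitz map does not increase Hausdorff dimension, so $N-n\ge m$. □

The same lemmas show that extra unknowns cannot make the equation uniformly cocoercive or give it a convex potential.

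**Theorem 2.** *Let $n\ge2$ and $\mathcal F=\mathcal M$, and assume Condition 5, which allows $g=0$. For no $N$ is there a regular monotone reformulation with either of the following properties:*

*i. There is $\gamma>0$ such that $\Delta P_F^T\Delta w\ge\gamma\|\Delta P_F\|^2$ on $\Omega$ for all $F\in\mathcal M$.*

*ii. For every $F\in\mathcal M$, the map $P_F$ is the gradient of a convex function on $\Omega$.*

*In particular, no regular reformulation makes $w\mapsto w-P_F(w)$ nonexpansive, in one fixed inner product, for all $F\in\mathcal M$.*

**Proof.** For fixed $J_1,\dots,J_l$, the linear map $h\mapsto\dot T$ in (13) is obtained from maps $P_F$ by taking difference quotients and limits. These operations preserve both $\gamma$-cocoercivity and cyclic monotonicity.

In case (i), it follows that $h^T\dot T\ge\gamma\|\dot T\|^2$. In case (ii), the linear map is cyclically monotone, and hence symmetric and positive semidefinite. Its norm is bounded independently of the $J_c$, because $\|J_c\|<1$. So the same inequality holds for some $\gamma>0$.

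In both cases, the right side of (14) can be replaced by $\gamma\|Ah+\sum_cB_c\pi_c\|^2$. Take $h=\tau$ and a single small $\pi_c=\eta\in\xi^\perp$. The left side is $\lambda_c\xi^T\eta=0$, so $B_c\eta=0$.

By (15), $dT[0,b]=O(\varepsilon^{1/2})$ almost everywhere. Integrating as in Lemma 5 and letting $\varepsilon\downarrow0$ gives $\beta(b)=0$ for every $b\in\xi^\perp$. Since $n\ge2$, this contradicts injectivity.

For the last assertion, a linear change of variables makes the inner product Euclidean. Nonexpansiveness then gives (i) with $\gamma=1/2$. □

## 4. Results for Standard Problems

**Corollary 1.** *On each of the classes $\mathcal M$, $\mathcal C$ and the class of all Lipschitz monotone maps, the least number of unknowns of a regular monotone reformulation is as given in Table 1.*

**Table 1.** Least number of unknowns. Polyhedra are assumed to have non-empty interior.

| S/N | Constraint set or regularizer | Least $N$ |
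|---|---|---|
| 1 | $\mathbb R^n_+$ | exactly $2n-1$ |
| 2 | $\{x:Bx\le c\}$, $\operatorname{rank}B=m<n$ | exactly $n+m$ |
| 3 | $\{x:Bx\le c\}$, $\operatorname{rank}B=n$ | $2n-1$ or $2n$ |
| 4 | $g=\omega\Vert\cdot\Vert_1$, $\omega>0$ | $2n-1$ or $2n$ |
| 5 | Semidefinite cone of order $k$, $n=k(k+1)/2$ | between $2n-k$ and $2n$ |

**Proof.** For the lower bounds, apply Theorem 1 as follows. Except in row 4, $S$ is the constraint set.

- In rows 1 and 3, take $\bar x$ in the relative interior of an edge. The normal cone has dimension $n-1$.
- In row 2, take $\bar x$ in a minimal face. This face is an affine space of dimension $n-m\ge1$, and the normal cone has dimension $m$.
- In row 4, take $S=\mathbb R^n_+$ and $\bar x=(1,0,\dots,0)^T$. Then $\partial g(\bar x)=\{\omega\}\times[-\omega,\omega]^{n-1}$.
- In row 5, take a matrix of rank one. The normal cone has dimension $k(k-1)/2=n-k$.

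The upper bounds follow from Proposition 2 in row 1 and from Proposition 1 in the other rows. The proximal maps are piecewise affine, except for the projection onto the semidefinite cone, which is directionally differentiable [17]. □

**Remark 3.** The classes in Condition 4 cannot be reduced at will. For convex gradients with a known Lipschitz constant, a suitably scaled natural map is monotone with $N=n$ [5]. For affine monotone $F(x)=Mx+p$, monotonicity of $\partial g$ gives

$$\Delta r_F^T(I+M)\Delta x\ge\|\Delta r_F\|^2+\Delta x^TM\Delta x .$$

So He's map $(I+M^T)r_F$ [6] is monotone, and for symmetric $M$ it costs two evaluations. This explains why the proof needs the nonlinear maps of Lemma 1.

## 5. Signal Reconstruction

Consider the problem

$$\min_x\ \tfrac12\|y-Vx\|^2+\omega\|x\|_1 . \tag{20}$$

In [2,4], one writes $x=b-h$ and $z=(b,h)$, and solves

$$R(z):=\min\{z,Dz+c\}=0,\qquad z\in\mathbb R^{2n}_+, \tag{21}$$

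where

$$D=\begin{pmatrix}V^TV&-V^TV\\-V^TV&V^TV\end{pmatrix},\qquad c=\omega\mathbf 1+\begin{pmatrix}-V^Ty\\V^Ty\end{pmatrix}.$$

This is a natural map whose step does not depend on $V$. By Theorem 1, such a map cannot be monotone for all convex objectives. We now show that monotonicity fails even for (20), and that the failure can prevent convergence.

After cancellation, the TTCD direction [2] for an equation $P=0$, with $P_k=P(z_k)$, is

$$d_0=-P_0,\qquad d_k=-P_k-\frac{P_k^Td_{k-1}}{\lambda_k}\,d_{k-1},\qquad \lambda_k\ge\|d_{k-1}\|^2 .$$

The step $v_k$ is the first of $\mu,\mu\rho,\mu\rho^2,\dots$ for which $\Gamma_k=z_k+v_kd_k$ satisfies $-P(\Gamma_k)^Td_k\ge qv_k\|d_k\|^2$. The next iterate is the projection onto the constraint set of

$$z_k-\theta\zeta_kP(\Gamma_k),\qquad \zeta_k=\frac{P(\Gamma_k)^T(z_k-\Gamma_k)}{\|P(\Gamma_k)\|^2}.$$

The parameters chosen in [2] are $q=10^{-4}$, $\rho=0.8$, $\mu=1$ and $\theta=1.2$.

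**Proposition 3.** *There are a strictly convex instance of (20) with $n=4$ and a feasible starting point for which TTCD, applied to (21) with these parameters, alternates forever between two points that are not solutions. For this instance, $R$ is not monotone on $\mathbb R^8_+$.*

**Proof.** Let

$$A=\begin{pmatrix}1/4&33/8&-33/8&0\\33/8&160&20&0\\-33/8&20&160&0\\0&0&0&5/4\end{pmatrix},\qquad a=\begin{pmatrix}-250\\-5410\\2840\\-910\end{pmatrix}.$$

We have

$$x^TAx=\tfrac14x_1^2+\tfrac{33}4x_1(x_2-x_3)+70(x_2-x_3)^2+90(x_2+x_3)^2+\tfrac54x_4^2 .$$

Since $70/4>(33/8)^2$, the matrix $A$ is positive definite. Put $V=A^{1/2}$, $\omega=10^4$ and $y=V^{-1}(\omega\mathbf 1-a)$.

At a point $z=(b,0)$ with $Ab+a\le2\omega\mathbf 1$, we have $R(z)=(\min\{b,Ab+a\},0)$. This inequality holds at every point of Table 2, where the largest entry of $Ab+a$ is $11680$.

**Table 2.** The cycle. Only the first four coordinates are shown; the others are zero.

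| Point | $b$ | $\min\{b,Ab+a\}$ |
|---|---|---|
| $z_0$ | $(1040,80,0,1000)$ | $(340,80,0,340)$ |
| $z_0-R(z_0)$ | $(700,0,0,660)$ | $(-75,-2522.5,-47.5,-85)$ |
| $\Gamma_0=z_0-0.8R(z_0)$ | $(768,16,0,728)$ | $(8,16,-8,0)$ |
| $z_1$ | $(960,0,80,1000)$ | $(-340,0,80,340)$ |
| $z_1-R(z_1)$ | $(1300,0,0,660)$ | $(75,-47.5,-2522.5,-85)$ |
| $\Gamma_1=z_1-0.8R(z_1)$ | $(1232,0,16,728)$ | $(-8,-8,16,0)$ |

Since $R(z_0)^T R(z_1)=0$, the direction is $d_k=-R(z_k)$ as long as the iterates alternate between $z_0$ and $z_1$. At either point, the trial step $1$ makes the left side of the line search inequality negative, and is rejected. The trial step $0.8$ makes it $4000$, which exceeds $10^{-4}\cdot0.8\cdot237600$, and is accepted.

Then $\theta\zeta_k=1.2\cdot0.8\cdot4000/384=10$. The projection of $z_0-10R(\Gamma_0)$ is $z_1$, and that of $z_1-10R(\Gamma_1)$ is $z_0$. Finally,

$$(R(\Gamma_0)-R(\Gamma_1))^T(\Gamma_0-\Gamma_1)=-6656<0.\qquad\square$$

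**Remark 4.** Proposition 3 concerns the convergence guarantee, and does not dispute the numerical results of [2]. The guarantee can be restored with the same $2n$ unknowns, the same two matrix–vector products per evaluation, and no estimate of $\|V\|$. Formula (5) gives

$$P(x,s)=\big(V^T(Vx-y)+a,\ s-a\big),$$

where now $a$ is the projection of $x+s$ onto $[-\omega,\omega]^n$. This map is monotone and $L$-Lipschitz for some $L$, and it has a zero $z^*$. The first components of its zeros are exactly the solutions of (20).

Apply TTCD to it on $\mathbb R^{2n}$ with $0<\theta<2$ and $0<\rho<1$. Since $P_k^Td_k\le-\|P_k\|^2$ and $\|d_k\|\le2\|P_k\|$, we have $v_k\ge v:=\min\{\mu,\rho/(4(L+q))\}$. The usual projection inequality [1,2] then gives

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\frac{\theta(2-\theta)q^2v^4}{(1+\mu L)^2}\|P_k\|^2 .$$

Hence $P_k\to0$, and the iterates converge to a zero.

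## 6. Conclusions

Within the class of regular reformulations, writing a Lipschitz monotone complementarity problem as a constrained monotone equation requires $2n-1$ unknowns, and this number is attained. No fixed number of additional evaluations reduces it. For $n\ge2$, no number of additional unknowns gives a nonexpansive fixed-point problem or a convex minimization problem for the whole class. The equation commonly used for $\ell_1$ reconstruction can make TTCD cycle, whereas the augmented Lagrangian equation of the same size restores convergence.

The lower bounds use both the regularity of the formulas and the linear error bound in Condition 2. They do not cover discontinuous schemes or schemes with an unbounded number of evaluations. The gaps in rows 3–5 of Table 1 remain open. So does the choice between $2n-1$ and $2n$ for complementarity problems when monotonicity is required on the whole space.
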